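# Burst-Augmented Approximation Schemes for Infinite-Horizon MDPs with a Fixed Number of Burstiness Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A $(\sigma,\rho)$ burstiness constraint bounds the cost of every time window by $\rho$ times its length, plus an allowance $\sigma$. A Markov decision process with such constraints can be solved by adding the token-bucket deficit to its state. However, the deficit takes exponentially many values, and the problem is PSPACE-hard.

We study what is gained by enlarging the allowance to $(1+\varepsilon)\sigma$, for a fixed number of constraints. Given a test for the feasibility of actions, we compute a policy that obeys the enlarged constraints with probability 1 and loses at most $\eta$ of the original optimal discounted reward. The running time is polynomial in the input length, $1/\varepsilon$ and $\log(1/\eta)$, so it is only polylogarithmic in the effective horizon. The test is immediate if every state has an action of cost at most $\rho$. For one constraint it reduces to mean-payoff games.

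The same guarantee holds for the average reward, if actions of cost at most $\rho$ connect the state space and can lower every deficit. For deterministic systems we need neither a test nor this condition. There we obtain a fully polynomial approximation scheme for the value of the smallest feasible allowance, which is PSPACE-hard to compute exactly with three constraints.

## 1 Introduction

Networks and computing services often limit a user's consumption by a token bucket. In the formulation of Cruz [Cru91], a cost sequence must satisfy

$$\sum_{t=t_1}^{t_2} d_t\le \rho\,(t_2-t_1+1)+\sigma\qquad\text{for all } t_1\le t_2. \tag{1.1}$$

Golan [Gol16] introduced Burstiness-Constrained MDPs (BCPs), in which a $K$-dimensional cost must satisfy (1.1) with probability 1. That work appends a *deficit* vector to the state and applies standard MDP algorithms. The resulting state space grows with the numerical size of the data, and hence exponentially in their length. For costs without a convenient common unit, [Gol16, Section 6.2.2] suggests a uniform grid of deficits together with quantization or interpolation, and gives no error analysis.

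We ask how many grid levels are really needed if the allowance may be exceeded by a fraction $\varepsilon$. Rounding to a mesh $h$ makes an error of order $h$ at each step. Over $H$ steps these errors may add up to $Hh$, or to $\sqrt H\,h$ if the rounding is unbiased. This suggests that the grid must grow like a power of the horizon.

We find that a logarithmic number of levels suffices, provided that the interpolation weights may be negative. For every fixed $K$ we prove the following.

1. **Discounted reward** (Theorem 5.3). Given a feasibility test, we compute a policy that is feasible for $(1+\varepsilon)\sigma$ and within $\eta$ of the optimum for $\sigma$. The time is polynomial in the input length, $1/\varepsilon$ and $\log(1/\eta)$, with the discount factor written in binary.
2. **Average reward** (Theorem 6.1). The same holds, without a test, under the reset condition of Section 6.1.
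3. **Deterministic systems** (Theorem 6.2). With no further assumption, we compute a number between the optimal average rewards for $\sigma$ and for $(1+\varepsilon)\sigma$. We also approximate the smallest feasible allowance within a factor $1+\varepsilon$. Here we compute values, not schedules.

For $\varepsilon=0$ each of these problems is PSPACE-hard already for some $K\le3$ (Claim 7.1).

The method rests on translation invariance. Once discarding tokens is treated as an action, each step merely translates the deficit. Translation commutes with smoothing, so a whole solution can be smoothed at the price of a single random offset, rather than an error at every step. The smoothed solution is a trigonometric polynomial of low degree, and is therefore determined exactly by its values on a coarse grid.

Section 2 reviews earlier work, and Section 3 states the problem. Section 4 gives the translation-invariant reformulation. Sections 5 and 6 present the algorithms. Section 7 treats $\varepsilon=0$, and Section 8 concludes.

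## 2 Scientific Background and Literature Survey

### 2.1 Resource Constraints

BCP feasibility is an energy game with a weak upper bound [BFL+08, FJLS11]. In fixed dimension, energy games can be solved in pseudo-polynomial time [JLS15]. Brázdil, Kučera and Novotný [BKN16] approximate the mean payoff of MDPs with one unbounded energy counter. Their running time is also pseudo-polynomial, and they show that the approximation problem is PSPACE-hard. Concise strategies for one-counter MDPs are studied in [AMNR25].

The closest algorithmic work is that of McMahan and Zhu [MZ24], extended by McMahan [McM25]. They enlarge a budget on cumulative cost slightly and obtain policies of optimal value for a fixed number of constraints. Their method rounds costs, in [MZ24] to a mesh proportional to $\varepsilon/H$, so its running time is polynomial in the horizon $H$ itself.

For burstiness constraints we replace this by a polynomial in $\log H$, at a reward loss that may be exponentially small. This improvement is what makes the results of Section 6 possible, since the relevant horizons there are exponential in the input length. We know of no earlier polynomial-time scheme for any of the three problems above.

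### 2.2 Approximation Tools

Several ingredients of our proof are known.

- State-action frequency programs are classical [Alt99]. Relaxations that test their equations against a few functions appear in [LHPT08], and the passage from an approximate flow to a policy appears in [ABM14].
- Krylov [Kry00] smooths perturbed solutions of Bellman equations to bound discretization errors.
- Ghosal and van der Vaart [GV01] approximate smoothed measures by mixtures with few centers, through moment matching.
- Li and Deshpande [LD11] use Fourier approximation in stochastic combinatorial optimization.
- Our kernel is a generalized Jackson kernel [DL93], and our fallback mechanism is a shield in the sense of [ABE+18].

Markov chain approximations [KD01] use nonnegative interpolation weights. We give up that property.

## 3 Problem Formulation

### 3.1 Model and Notations

A stationary BCP has a finite state set $S$, finite action sets $A(s)$, transition probabilities $p(s'|s,a)$, rewards $r(s,a)\in[0,1]$, costs $d(s,a)\in\mathbb Q^K$, coefficients $\sigma,\rho\in\mathbb Q_+^K$ and an initial state $s_0$. All data, including the discount factor $\gamma\in(0,1)$, are rational and written in binary. Vector operations are componentwise, and a scalar in a vector expression stands for a constant vector.

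Denote the excess cost by $w=d-\rho$, and the deficit by

$$y_0=0,\qquad y_{t+1}=(y_t+w(s_t,a_t))^+ .$$

Constraint (1.1) holds if and only if $y_t\le\sigma$ for all $t$ [Gol16, Lemma 4.2]. A policy is *$\sigma$-feasible* if this has probability 1. We use the objectives

$$J_\gamma^\pi=\mathbb E^\pi\sum_{t\ge0}\gamma^t r(s_t,a_t),\qquad J_{\rm ea}^\pi=\liminf_{N\to\infty}\frac1N\,\mathbb E^\pi\sum_{t<N}r(s_t,a_t).$$

For $o\in\{\gamma,{\rm ea}\}$, let $J_o^*(\sigma)$ be the supremum of $J_o^\pi$ over $\sigma$-feasible policies, or $-\infty$ if there are none.

### 3.2 Feasibility

For $0\le y\le\sigma$, let $A^F(s,y)$ be the set of actions with which some policy, started at state $s$ and deficit $y$, can begin and then keep the deficit at most $\sigma$ forever. For $y\not\le\sigma$ the set is empty. A *feasibility test* decides whether $a\in A^F(s,y)$, for rational $y$. When $K\ge2$ the feasible deficits need not form a box, so we do not describe them by a threshold vector.

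Call an action *light* if $w(s,a)\le0$.

**Lemma 3.1.**

a. If $0\le y'\le y$, then $A^F(s,y)\subseteq A^F(s,y')$.

b. If $a\in A^F(s,y)$ and $p(s'|s,a)>0$, then $A^F(s',(y+w(s,a))^+)\neq\emptyset$.

c. If every state has a light action, then $A^F(s,y)=\{a: y+w(s,a)\le\sigma\}$ for $0\le y\le\sigma$.

d. If $K=1$, the test takes polynomial time given an oracle for mean-payoff games.

*Proof.* Item (a) holds because the deficit recursion is monotone. Item (b) follows from the definition. For (c), play only light actions after the first step.

Item (d) is essentially in [BFL+08]. Let $c(s)$ be the least $c\ge0$ such that the controller can keep all partial sums of $w$ at most $c$, against adversarially chosen successors. These credits can be computed with the oracle [BFL+08], and they satisfy

$$c(s)=\min_a\big(w(s,a)+\max_{s'}c(s')\big)^+,$$

where $s'$ ranges over the possible successors.

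Delete the states with $c(s)>\sigma$ and the actions that may lead to them. Recompute $c$, and repeat until nothing changes. A feasible policy from $(s,y)$ shows that $c(s)\le\sigma-y$, so by induction it never uses a deleted state or action. It follows that an action in $A^F(s,y)$ must survive and satisfy $y+w(s,a)+c(s')\le\sigma$ for all successors $s'$. Conversely, such an action leads to a deficit at most $\sigma-c(s')$, and the minimizing actions maintain this bound forever. ■

Recent preprints give quasi-polynomial [OAI26] and polynomial [LXF26] algorithms for mean-payoff games. None of our proofs depends on them.

### 3.3 Approximate Optimization Problem

**ABCP:** Given a BCP, an objective $o$, $\varepsilon\in(0,1)$ and $\eta\in(0,1]$, either report that $J_o^*(\sigma)=-\infty$, or return a $(1+\varepsilon)\sigma$-feasible policy $\pi$ and a number $v$ such that

$$J_o^*(\sigma)-\eta\le v\le J_o^\pi .$$

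An *approximation scheme* solves ABCP in time polynomial in the input length, $1/\varepsilon$ and $\log(1/\eta)$. It returns the policy as a randomized program whose memory in bits, and time per step, obey the same polynomial bound.

### 3.4 Example

A coarse grid can be used for planning, but it cannot serve as the controller's memory. Let $K=1$, let $\sigma$ be a positive integer, and consider three states.

- In state 1 the controller may work ($w=1$, reward 1, stay) or leave to state 2 ($w=0$).
- State 2 has $w=0$ and moves to state 3 with probability $1/\sigma$, staying otherwise.
- State 3 has $w=-\sigma$ and returns to state 1.

Only work is rewarded. Working $\sigma$ times per visit earns an average reward of $\sigma/(2\sigma+2)$.

Now consider a controller with $m$ memory states that works more than $m$ times in a row. It repeats a memory state, so it can go on working arbitrarily long with positive probability. Hence, if it is feasible for any finite allowance, its average reward is at most $m/\sigma$. Near-optimal policies therefore need exponentially many memory states. Ours keep an exact counter.

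## 4 Reformulation as a Translation-Invariant MDP

In this section we replace the deficit by a counter that moves only by translations. We then relate policies for this counter to BCP policies.

### 4.1 Normalization

In each coordinate, all window sums of $w$ are multiples of a common unit. A zero entry of $\sigma$ may be replaced by half that unit. This changes neither the $\sigma$-feasible nor the $(1+\varepsilon)\sigma$-feasible policies, nor the answers of the test. We then rescale each coordinate so that $\sigma=1$. Let $R$ be a common denominator of the rescaled entries of $w$.

In Sections 4 and 5 we also replace $w$ by $\max\{w,-1\}$. The deficit recursion is unchanged for $y\le1$, so $A^F$ and $J_\gamma^*(\sigma)$ are unchanged. For larger $y$ the replacement only overestimates the deficit.

### 4.2 The Counter Process

Let $g_1,\dots,g_L$ list the vectors $2^j\mathbf e_i/R$, where $1\le i\le K$, $j\ge0$ and $2^j\le R$. Thus $L=K(1+\lfloor\log_2R\rfloor)$. Every vector in $[0,1]^K\cap\mathbb Z^K/R$ is a sum of distinct $g_j$, and every such sum lies in $[0,2)^K$.

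The counter process has state set $Q=S\cup(S\times\{1,\dots,L\})$. Its set $E$ of state-action pairs has two kinds of members.

- A *decision pair* $(s,a)$ has increment $w(s,a)$ and reward $r(s,a)$. It leads to $(s',1)$ with probability $\gamma p(s'|s,a)$, and terminates the process with probability $1-\gamma$.
- A *discard pair* $((s,j),b)$, with $b\in\{0,1\}$, has increment $bg_j$ and reward 0. It leads to $(s,j+1)$, where $(s,L+1)$ means $s$.

Write $w(e)$, $r(e)$ and $P(q|e)$ for the increment, reward and transition probabilities of $e\in E$. From any state and under any policy, the expected number of steps is at most

$$H=\frac{2(L+1)}{1-\gamma}.$$

The increments are added to a counter $z$ in the finite torus

$$G=\big(\tfrac1{MR}\mathbb Z\,/\,8\mathbb Z\big)^K,$$

where the integer $M$ is chosen in Section 5.1. We identify points of $G$ with their representatives in $[-2,6)^K$. We write $|z|$ for the maximum-norm distance to 0 on the torus, and $\|\cdot\|$ for the $\ell_1$ norm of a function.

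Define the flow operator $B$, acting on functions $x$ on $E\times G$, by

$$(Bx)(q,z)=\sum_a x((q,a),z)-\sum_e P(q|e)\,x(e,z-w(e)).$$

The *frequency* $\nu(e,z)$ of a policy is the expected number of uses of $e$ at counter value $z$. If the initial distribution is $\psi$, then $B\nu=\psi$ and $\|\nu\|\le H$.

Let $\delta=\varepsilon/4$. For $\theta\in\{0,\delta,2\delta\}$ and a decision pair, define the safe set

$$Z_\theta(s,a)=\{z\in G:\ z\ge-\theta,\ \ a\in A^F(s,(z-\theta)^+)\}\subseteq[-\theta,1+\theta]^K .$$

For a discard pair let $Z_\theta(e)=G$. Lemma 3.1(a) gives, for $\theta\in\{0,\delta\}$,

$$z\in Z_\theta(e),\quad |z'-z|\le\delta\quad\Longrightarrow\quad z'\in Z_{\theta+\delta}(e). \tag{4.1}$$

Finally, define the penalized reward

$$U_\theta(x)=\sum_{e,z}x(e,z)\big(r(e)-H\cdot\mathbb 1[z\notin Z_\theta(e)]\big).$$

Its coefficients have absolute value at most $H$.

### 4.3 Correspondence Between Counter Policies and BCP Policies

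Assume that $A^F(s_0,0)\ne\emptyset$. A stationary counter policy and an initial distribution $\psi$ on $\{s_0\}\times G$ define the following *guarded* BCP policy.

Draw $z_0$ from $\psi$. At time $t$, draw an action $a$ from the counter policy at $(s_t,z_t)$.

- If $z_t\in Z_{2\delta}(s_t,a)$, *accept* the action. Play it and record $\hat y_t=(z_t-2\delta)^+$. After observing $s_{t+1}$, simulate the $L$ discard steps to obtain $z_{t+1}$.
- Otherwise, abandon the counter permanently. From this time on, set $\hat y_t=(\hat y_{t-1}+w(s_{t-1},a_{t-1}))^+$, or $\hat y_0=0$ if $t=0$, and play any action in $A^F(s_t,\hat y_t)$.

In both cases $a_t\in A^F(s_t,\hat y_t)$. By Lemma 3.1(b), the policy is therefore well defined and $\hat y_t\le1$ for all $t$.

**Lemma 4.1.**

a. Some counter policy started at $(s_0,0)$ has a frequency $\mu$ with $U_0(\mu)=J_\gamma^*(\sigma)$.

b. Every guarded policy $\pi$ is $(1+\varepsilon)\sigma$-feasible.

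c. If $\nu$ is the frequency of the underlying counter policy, then $J_\gamma^\pi\ge U_{2\delta}(\nu)$.

*Proof.* For (a), an optimal $\sigma$-feasible policy exists, because the deficit takes finitely many values. Follow it, and after each decision add $(y+w)^+-(y+w)$ through the discard steps. This vector lies in $[0,1]^K\cap\mathbb Z^K/R$. The counter then equals the deficit at every decision, so no penalty is incurred. Termination with probability $1-\gamma$ turns total reward into discounted reward.

For (b), write $w_t=w(s_t,a_t)$. At an accepted step, $z_t\in[-\frac12,\frac32]^K$ and $w_t\in[-1,1]^K$. The discards add a vector in $[0,2)^K$. Hence the counter does not wrap around, and $z_{t+1}\ge z_t+w_t$ as real vectors.

We claim that $y_t\le z_t+2\delta$ at every accepted step. Acceptance gives $z_t+2\delta\ge0$, which settles $t=0$. For $t>0$, induction gives

$$y_{t-1}+w_{t-1}\le z_{t-1}+2\delta+w_{t-1}\le z_t+2\delta.$$

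The right side is nonnegative, so it also bounds $y_t$.

Consequently $y_t\le\hat y_t+4\delta=\hat y_t+\varepsilon$ at accepted steps. After abandonment, $y_t$ and $\hat y_t$ follow the same recursion, which preserves this inequality. Thus $y_t\le1+\varepsilon$ for all $t$.

For (c), run the guarded policy, terminated with probability $1-\gamma$ after each step, alongside the counter process. The two agree until the counter process first uses a pair outside its safe set. The probability that this happens is at most $\sum_e\sum_{z\notin Z_{2\delta}(e)}\nu(e,z)$. From that step on, the counter process earns at most $H$ in expectation, while the guarded policy earns at least 0. ■

**Lemma 4.2.** Let $f\ge0$ be a function on $E\times G$, and let $\psi$ be an initial distribution. Consider the stationary policy that chooses $a$ at $(q,z)$ with probability proportional to $f((q,a),z)$, and arbitrarily if these all vanish. Its frequency $\nu$ satisfies

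$$\|\nu-f\|\le H\,\|Bf-\psi\| .$$

*Proof.* Let $\Pi$ be the policy's substochastic transition matrix on $Q\times G$. Let $\bar f$ and $\bar\nu$ be the row vectors obtained by summing $f$ and $\nu$ over actions. Then $Bf=\bar f(\mathrm{Id}-\Pi)$ and $\psi=\bar\nu(\mathrm{Id}-\Pi)$, so

$$\bar f-\bar\nu=(Bf-\psi)(\mathrm{Id}-\Pi)^{-1}.$$

The inverse is nonnegative, and its row sums are expected lifetimes, hence at most $H$. Since $f$ and $\nu$ split among the actions in the same proportions, $\|f-\nu\|=\|\bar f-\bar\nu\|$. ■

## 5 Discounted Reward Algorithm

The equation $B\nu=\psi$ has exponentially many unknowns. We now transfer it to a small grid and back, with no error in the equation itself.

### 5.1 Selection of the Grid

Set

$$\beta=\frac{\eta}{8H^2},\qquad m=\Big\lceil\frac{32}{\varepsilon}\Big\rceil,\qquad \ell=\Big\lceil\log_2\frac{Km}{\beta}\Big\rceil,\qquad D=\ell(m-1),\qquad M=2D+1 .$$

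The grid is the subgroup $\Gamma=(\frac8M\mathbb Z/8\mathbb Z)^K$ of $G$. It has $M^K$ points. Let $c=|G|/|\Gamma|$.

Let $\mathcal P_D$ be the span of the characters $\chi_\xi(z)=e^{2\pi \mathrm i\,\xi\cdot z/8}$, for $\xi\in\{-D,\dots,D\}^K$. This space is closed under translation and reflection. It contains the *interpolation kernel*

$$I(z)=M^{-K}\sum_{\xi\in\{-D,\dots,D\}^K}\chi_\xi(z),$$

which is real and even, and takes both signs. It also contains the *smoothing kernel*

$$\varphi(z)=\prod_{i=1}^K k(z_i),\qquad k(t)\propto\Big|\sum_{j=0}^{m-1}e^{2\pi \mathrm i\,jt/8}\Big|^{2\ell}.$$

Here $k$ is normalized to sum to 1 over one coordinate circle of $G$.

**Lemma 5.1.**

a. For $f\in\mathcal P_D$ and $z\in G$,

$$f(z)=\sum_{u\in\Gamma}I(z-u)f(u),\qquad \sum_{z'\in G}f(z')=c\sum_{u\in\Gamma}f(u).$$

b. The distribution $\varphi$ on $G$ gives mass at most $\beta$ to $\{z:|z|>\delta\}$.

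c. For each $z\in G$, the function $u\mapsto c\,\varphi(u-z)$ is a probability distribution on $\Gamma$. It gives mass at most $\beta$ to $\{u:|u-z|>\delta\}$.

*Proof.* The sum of $\chi_\xi$ over $\Gamma$ vanishes unless $M$ divides every entry of $\xi$. For $\xi\in\{-2D,\dots,2D\}^K$ this happens only at $\xi=0$. The same conclusion holds for the sum over $G$. Both identities in (a) follow for characters, and then for $\mathcal P_D$ by linearity.

Let $n_1=8MR$ be the number of points on a coordinate circle. Since $k$ is a probability distribution, each of its $M$ Fourier coefficients has modulus at most $1/n_1$. Hence $k(0)\le M/n_1$.

The geometric sum in the definition of $k$ equals $m$ at $t=0$. For $\delta<|t|\le4$, its modulus is at most

$$\frac1{|\sin(\pi t/8)|}\le\frac4{|t|}<\frac{16}\varepsilon\le\frac m2 .$$

Also $M\le2\ell m\le2^\ell m$. For such $t$ we therefore have

$$k(t)\le\frac{4^{-\ell}M}{n_1}\le\frac{2^{-\ell}m}{n_1}\le\frac{\beta}{Kn_1}.$$

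Summing over $t$ and taking a union bound over the coordinates proves (b).

For (c), apply (a) in one dimension. It shows that $c\,\varphi(\cdot-z)$ is a product of $K$ probability distributions, each on $M$ points, with weights $(n_1/M)\,k(u_i-z_i)$. A point with $|u_i-z_i|>\delta$ has weight at most $\beta/(KM)$. The union bound applies again. ■

### 5.2 Flow Equations on the Grid

For functions $x$ on $E\times\Gamma$, and $u'\in\Gamma$, define

$$(B_\Gamma x)(q,u')=\sum_a x((q,a),u')-\sum_e\sum_{u\in\Gamma}P(q|e)\,I\big(u'-u-w(e)\big)\,x(e,u).$$

This is the flow operator of a gridded model in which the point $u+w(e)$ is spread over the grid with the signed weights $I$.

We pass between $G$ and $\Gamma$ by two maps, which act on the counter variable only:

$$(\Phi^\downarrow\mu)(u)=c\sum_{z\in G}\mu(z)\,\varphi(u-z),\qquad (\Phi^\uparrow x)(z)=\sum_{u\in\Gamma}x(u)\,\varphi(z-u).$$

By Lemma 5.1, both are Markov kernels. They preserve nonnegativity and total mass, and do not increase the $\ell_1$ norm.

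**Lemma 5.2.**

a. $B_\Gamma\Phi^\downarrow=\Phi^\downarrow B$ and $B\,\Phi^\uparrow=\Phi^\uparrow B_\Gamma$.

b. If $\mu,x\ge0$ have norm at most $H$, then

$$U_\delta(\Phi^\downarrow\mu)\ge U_0(\mu)-H^2\beta,\qquad U_{2\delta}(\Phi^\uparrow x)\ge U_\delta(x)-H^2\beta .$$

*Proof.* For (a), only the terms involving a translation by $w=w(e)$ need checking. Apply Lemma 5.1(a) to $\varphi(\cdot-z)$, and to $\varphi(z-\cdot)$ using that $I$ is even. This gives

$$\sum_{u\in\Gamma}I(u'-w-u)\,\varphi(u-z)=\varphi(u'-w-z),$$

$$\sum_{u'\in\Gamma}\varphi(z-u')\,I(u'-u-w)=\varphi(z-u-w).$$

Multiply the first equation by $c\,\mu(e,z)$ and sum over $z$ to obtain the first identity. Multiply the second by $x(e,u)$ and sum over $u$ to obtain the other.

For (b), both maps preserve the total mass of each pair $e$, and hence the reward term. By (4.1) and Lemma 5.1(b,c), at most a fraction $\beta$ of the mass in a safe set is moved outside the next larger safe set. The penalty therefore grows by at most $H\cdot\beta H$. ■

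### 5.3 Linear Programming Algorithm

Let $\alpha$ be the image under $\Phi^\downarrow$ of the unit mass at $(s_0,0)$.

**Algorithm 1: Discounted ABCP.**

0. If $A^F(s_0,0)=\emptyset$, report infeasibility. Otherwise, use the test to find $Z_\delta(e)\cap\Gamma$ for every $e$.
1. Compute rational approximations $\tilde B$ and $\tilde\alpha$ such that $\|(\tilde Bx-\tilde\alpha)-(B_\Gamma x-\alpha)\|\le\beta$ whenever $\|x\|\le H$.
2. Over functions $x$ on $E\times\Gamma$, solve the linear program
$$\max\ U_\delta(x)\quad\text{s.t.}\quad x\ge0,\quad \|x\|\le H,\quad \|\tilde Bx-\tilde\alpha\|\le\beta .$$
3. For an optimal $x$, let $f=\Phi^\uparrow x$ and $\psi=\Phi^\uparrow\alpha$. Take a rational $\tilde f\ge0$ and a rational distribution $\tilde\psi$ on $\{s_0\}\times G$, within $\ell_1$ distance $\beta$ of $f$ and $\psi$. Both are represented implicitly.
4. Return $v=U_\delta(x)-7H^2\beta$, and the guarded policy $\pi$ that starts from $\tilde\psi$ and chooses actions in proportion to $\tilde f$.

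**Theorem 5.3.** Fix $K$. Given a feasibility test, Algorithm 1 is an approximation scheme for the discounted reward. Its grid has

$$M=O\Big(\frac1\varepsilon\log\frac{KL}{\varepsilon\eta(1-\gamma)}\Big)$$

levels per constraint. No test is needed if every state has a light action. For $K=1$, an oracle for mean-payoff games suffices.

*Proof.* We first bound $v$ from below. Take $\mu$ from Lemma 4.1(a), and let $x^*=\Phi^\downarrow\mu$. By Lemma 5.2(a), $B_\Gamma x^*=\alpha$, so $x^*$ is feasible for the linear program. By Lemma 5.2(b), $U_\delta(x^*)\ge J_\gamma^*(\sigma)-H^2\beta$. Hence

$$v\ge J_\gamma^*(\sigma)-8H^2\beta=J_\gamma^*(\sigma)-\eta .$$

Next we bound the reward of $\pi$. Steps 1 and 2 give $\|B_\Gamma x-\alpha\|\le2\beta$. By Lemma 5.2(a),

$$\|Bf-\psi\|=\|\Phi^\uparrow(B_\Gamma x-\alpha)\|\le2\beta .$$

The operator $B$ has $\ell_1$ norm at most 2, so $\|B\tilde f-\tilde\psi\|\le5\beta$. By Lemma 4.2, the frequency $\nu$ of the counter policy satisfies $\|\nu-f\|\le5H\beta+\beta\le6H\beta$. Lemmas 4.1(c) and 5.2(b) now give

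$$J_\gamma^\pi\ge U_{2\delta}(\nu)\ge U_{2\delta}(f)-6H^2\beta\ge U_\delta(x)-7H^2\beta=v .$$

Feasibility of $\pi$ is Lemma 4.1(b). It does not depend on the numerical approximations, because the guard uses exact arithmetic.

It remains to check the running time. The quantities $L$, $M$, $\log(1/\beta)$ and $\log|G|$ are polynomially bounded. The linear program has $O(|E|M^K)$ variables and constraints, including those that express the $\ell_1$ bound. Its coefficients come from short trigonometric sums at rational multiples of $\pi$, and are needed to polynomially many bits.

Each value of $f$ is a sum of $M^K$ kernel values. We define $\tilde f$ by evaluating it on demand to accuracy $\beta/(|E||G|)$. To sample from $\psi$, draw a grid point from $\alpha$ and add an independent draw from $\varphi$. The distribution function of $k$ is a sum of $M$ geometric series. Bisection therefore samples it to the required accuracy in polynomial time, and this defines $\tilde\psi$.

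Apart from the fixed vector $x$, the policy stores only the counter, $\hat y_t$ and its mode. The last two statements of the theorem are Lemma 3.1(c,d). ■

## 6 Average Reward Algorithms

Algorithm 1 can afford a discount factor exponentially close to 1. We use this in two settings where such a discount factor captures the average reward. We keep the scaling $\sigma=1$ and the denominator $R$.

### 6.1 Systems That Can Be Reset

A BCP satisfies the *reset condition* if the following hold.

1. Every state has a light action.
2. Every state can be reached from every other with positive probability, using light actions.
3. For each coordinate $i$, some light action has $w_i(s,a)<0$.

The example of Section 3.4 satisfies this condition. So does the job queue of [Gol16, Section 7.2] when $\rho\ge1$.

**Theorem 6.1.** Fix $K$. Under the reset condition, there is an approximation scheme for the average reward.

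*Proof.* Let $n=|S|$, and let $p_0$ be the least positive value of $p(s'|s,a)/|A(s)|$. Let $\pi^\circ$ choose uniformly among the light actions.

Under $\pi^\circ$ the deficit never rises. From any state, any given light pair is used within $n$ steps with probability at least $p_0^n$. Each use of the pair in item 3 lowers $y_i$ by at least $1/R$, unless $y_i$ is already 0. Hence, from any deficit at most 2, the policy $\pi^\circ$ reaches any prescribed state with zero deficit in expected time at most

$$T=(2KR+1)\,n\,p_0^{-n}.$$

Set $1-\gamma=\eta/(2T+1)$, which has polynomially many bits. Apply Theorem 5.3 with accuracy 1, obtaining $\pi$ and $v$.

The average-reward policy works in cycles. It runs $\pi$ afresh, and stops it with probability $1-\gamma$ after each step. It then runs $\pi^\circ$ until the state is $s_0$ and the deficit is zero. This policy is $(1+\varepsilon)\sigma$-feasible. By the renewal-reward theorem, its average reward is at least

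$$v'=\frac{v}{(1-\gamma)^{-1}+T}.$$

Let $V(s,y)$ be the optimal $\sigma$-feasible discounted reward from $(s,y)$. Its maximum $V^*$ is attained at some $(s,0)$, by monotonicity in $y$. Following $\pi^\circ$ to that state and using $\gamma^t\ge1-(1-\gamma)t$, we obtain

$$J_\gamma^*(\sigma)\ge\big(1-(1-\gamma)T\big)V^*\ge V^*-T .$$

On the other hand, every $\sigma$-feasible policy satisfies $\mathbb E\sum_{j\ge0}\gamma^jr(s_{t+j},a_{t+j})\le V^*$ for all $t$. Averaging over $t$ shows that $g:=J_{\rm ea}^*(\sigma)\le(1-\gamma)V^*$. Therefore, since $g\le1$,

$$v'\ge\frac{g(1-\gamma)^{-1}-T-1}{(1-\gamma)^{-1}+T}\ge g-(2T+1)(1-\gamma)=g-\eta .$$

■

### 6.2 Deterministic Systems

A BCP is *deterministic* if every action has a single successor. For integer excess costs, let $\sigma^*$ be the least integer $\theta\ge0$ for which the allowance $(\theta,\dots,\theta)$ is feasible, or $\infty$ if there is none.

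**Theorem 6.2.** Fix $K$. For deterministic BCPs, the following can be done in time polynomial in the input length and $1/\varepsilon$, without a feasibility test.

a. Compute $v\in[0,1]\cup\{-\infty\}$ such that $J_{\rm ea}^*(\sigma)\le v\le J_{\rm ea}^*((1+\varepsilon)\sigma)$.

b. Decide whether $\sigma^*$ is finite, and if so compute $\theta$ such that $\theta\le\sigma^*\le(1+\varepsilon)\theta$.

*Proof.* For (a), add an absorbing state, and give every state a quit action that leads to it. The new actions have $w=0$ and reward 0. Replace each original reward $r$ by $(1+r)/2$. Every state of the modified BCP has a light action, so Theorem 5.3 applies to it.

For an allowance $\tau\in\{\sigma,(1+\varepsilon)\sigma\}$, let $g(\tau)$ and $V(\tau)$ be the optimal average and discounted rewards of the modified BCP. If the original BCP is $\tau$-feasible, then $g(\tau)=(1+J_{\rm ea}^*(\tau))/2$. Otherwise $g(\tau)=0$.

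The pairs $(s,y)$ with $y\le\tau$ form a graph with at most $N=(|S|+1)(2R+1)^K$ vertices, and $g(\tau)$ is the largest mean of a reachable cycle. It is thus a fraction with denominator at most $\Delta=2NR'$, where $R'$ is a common denominator of the original rewards.

Decomposing a path into cycles shows that its first $t$ rewards sum to at most $t\,g(\tau)+N$. A path that enters the best cycle and stays there collects at least $t\,g(\tau)-N$. Summation by parts gives

$$|(1-\gamma)V(\tau)-g(\tau)|\le N(1-\gamma).$$

Set $\kappa=1/(4\Delta^2)$ and $1-\gamma=\kappa/(N+1)$. Theorem 5.3, with accuracy 1, returns a number $v_0\in[V(\sigma)-1,\ V((1+\varepsilon)\sigma)]$. Hence

$$g(\sigma)\le(1-\gamma)v_0+\kappa\le g((1+\varepsilon)\sigma)+2\kappa .$$

Using continued fractions, find the largest fraction $\hat g\le(1-\gamma)v_0+\kappa$ with denominator at most $\Delta$. Distinct fractions of this kind differ by at least $\Delta^{-2}>2\kappa$. It follows that $g(\sigma)\le\hat g\le g((1+\varepsilon)\sigma)$. Return $-\infty$ if $\hat g<1/2$, and $2\hat g-1$ otherwise.

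For (b), we first bound $\sigma^*$ when it is finite. A feasible path repeats a pair $(s,y)$, so there is a reachable closed walk of total excess cost at most 0. Consider circulations on its edges that have flow at least 1 on each edge and total excess cost at most 0. This linear system is solvable, so it has a rational solution of polynomial bit length.

Clear denominators and apply Euler's theorem. We obtain a closed walk of at most exponential length whose excess cost is at most 0. Reaching this walk and repeating it shows that $\sigma^*\le\theta_{\max}$, for an explicit $\theta_{\max}$ of polynomial bit length.

Now apply (a) with allowance $(\theta,\dots,\theta)$. The answer $-\infty$ implies $\sigma^*>\theta$, and any other answer implies $\sigma^*\le(1+\varepsilon)\theta$. The call at $\theta_{\max}$ decides finiteness. Bisection then finds an integer $\theta$ with a finite answer such that either $\theta=0$ or the answer at $\theta-1$ is $-\infty$. This $\theta$ satisfies (b). ■

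## 7 Necessity of the Extra Allowance

The following reductions are simple consequences of two known theorems. They show that the polynomial running times above are due to the extra allowance.

**Claim 7.1.** The following problems are PSPACE-hard.

a. For $K=1$, approximating $J_\gamma^*(\sigma)$ or $J_{\rm ea}^*(\sigma)$ within an error $\eta$ given in binary. This holds even if every state has a light action and, for the average reward, under the reset condition.

b. For deterministic BCPs, computing $J_{\rm ea}^*(\sigma)$ when $K=2$, and computing $\sigma^*$ when $K=3$.

*Proof.* For (a), take an acyclic MDP with nonnegative integer transition costs, a target and a budget $\sigma\ge1$. Let $p^*$ be the maximal probability of reaching the target within the budget. Comparing $p^*$ with a threshold is PSPACE-hard [HK15, Theorem 7]. Moreover, $p^*$ has a known denominator of polynomial length.

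Move each cost to an intermediate state and use it as $w$. Pad the graph so that all paths have equal length. Add quit actions with $w=0$, leading into a zero-cost chain of matching length. Pay reward 1 at the target. Both the target and the chain lead to a restart state, which has $w=-\sigma$ and returns to the start.

Every round then has the same length $h$, and its best feasible expected reward is $p^*$. Hence $J_\gamma^*(\sigma)=\gamma^{h-2}p^*/(1-\gamma^h)$ and $J_{\rm ea}^*(\sigma)=p^*/h$. Polynomially many bits of either value determine $p^*$.

To obtain the reset condition, let the restart state jump to a uniformly random state with an exponentially small probability $\kappa$. Rounds still have length at most $h$ and reward at most 1, so the average reward changes by $O(\kappa)$.

For (b), we use reachability in a graph with binary integer edge weights, along paths whose partial sums stay in $[0,b]$. This problem is PSPACE-complete [FJ15]. Give an edge of weight $x$ the excess cost $(x,-x)$, set $\sigma=(b,b)$, and prepend a step of excess cost $(0,b)$. A partial sum $t$ then corresponds to the deficit $(t,b-t)$, so the two constraints say exactly that $t\in[0,b]$.

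Give the target a zero-cost loop with reward 1, and let all other rewards be 0. The value is 1 exactly when the target is reachable.

Finally, add a third constraint that charges 1 for every step except this loop, with allowance $|S|(b+1)+1$. Feasibility is then equivalent to reachability. Rescaling the coordinates makes the three allowances equal. ■

For integer data, taking $\varepsilon<1/\max_i\sigma_i$ leaves the constraints unchanged. Thus the dependence on $1/\varepsilon$ in our theorems cannot be improved to a polynomial in $\log(1/\varepsilon)$, unless $\mathrm P=\mathrm{PSPACE}$.

## 8 Summary, Conclusion and Future Work

For a fixed number of burstiness constraints, a small extra allowance makes discounted optimization no harder than testing feasibility, up to polynomial time. It also gives polynomial algorithms for the average reward of systems that can be reset, and for the value and smallest allowance of deterministic systems.

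Two properties of the token bucket are responsible. The deficit stays in a box of size $\sigma$, and apart from discarded tokens it moves by translations. The grid then needs only $O(\varepsilon^{-1}\log(H/\varepsilon\eta))$ levels per constraint, although the policy itself may need exponentially many memory states.

We leave three questions open.

1. Can the reset condition be removed when $K=1$? In general, recovering from a large deficit may take doubly exponential time, which is beyond the reach of Theorem 5.3.
2. Can Theorem 6.2 be made to return a compact description of an infinite feasible schedule?
3. Is the logarithmic dependence of the grid on the horizon necessary?
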